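# On Invex Sets and Poincaré Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study connected open sets $X\subseteq R^n$ that are invex with respect to a continuous kernel satisfying Condition C of Mohan and Neogy, and that carry a preinvex function with a nonempty sublevel set relatively compact in $X$. We prove that $X$ and all the nonempty sublevel sets satisfy Poincaré duality. If the function is strictly preinvex along the kernel and attains its minimum, its solution set is a compact homology manifold. When the kernel is $C^1$, or when $n\le 3$, the sets $X$ that occur are, up to homeomorphism, exactly the normal bundles of closed connected smooth submanifolds of $R^n$. If discontinuous kernels are allowed, every nonempty closed set is a solution set.

## 1. INTRODUCTION

In 1995 Mohan and Neogy [11] found two identities under which the invex functions of Hanson [7] are preinvex in the sense of Weir and Mond [20]. We recall the notions involved.

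**DEFINITION 1.1.** Let $X\subseteq R^n$ and $\eta:X\times X\to R^n$. The set $X$ is *invex* with respect to the kernel $\eta$ if $y+\lambda\eta(x,y)\in X$ for all $x,y\in X$ and $0\le\lambda\le1$. A function $f:X\to R$ is then *preinvex* if, for all such $x,y,\lambda$,

$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y).\tag{1.1}$$

We call $f$ *strictly preinvex along* $\eta$ if, in addition, (1.1) is strict whenever $\eta(x,y)\ne0$ and $0<\lambda<1$.

**Condition C.** For all $x,y\in X$ and $0\le\lambda\le 1$,

$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

Under Condition C, a differentiable function with $f(x)-f(y)\ge\eta(x,y)^t\nabla f(y)$ for all $x,y$ is preinvex [11, Theorem 2.1]. The condition has since become a standard hypothesis; see, for example, [22].

Mohan and Neogy left open the problem of identifying the invex sets in $R^n$ that are useful in optimization. Invexity alone says nothing, since every set is invex for $\eta\equiv0$. We take a set to be useful if it carries a preinvex function whose minimization is confined to a compact set, and we study the problem for continuous kernels.

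**Condition H.** The set $X\subseteq R^n$, $n\ge1$, is open, connected and invex with respect to a continuous kernel $\eta$ satisfying Condition C. Further, $f:X\to R$ is preinvex, and some nonempty sublevel set $\{f\le c\}$ lies in a compact subset of $X$.

No regularity is required of $f$. The answer involves two notions from topology. An ENR is a space homeomorphic to a retract of an open subset of a Euclidean space.

**DEFINITION 1.2** (Wall [19]). A connected space $Y$ with the homotopy type of a finite complex is a *Poincaré space of dimension* $d$ if there are a local system $\mathcal O$ of infinite cyclic groups and a class in $H_d(Y;\mathcal O)$ whose cap product gives isomorphisms
$$H^i(Y;L)\cong H_{d-i}(Y;\mathcal O\otimes L)$$
for all $i$ and all local systems $L$.

**DEFINITION 1.3.** An ENR $S$ is a *homology manifold of dimension* $d$ if $H_*(S,S\setminus\{p\})\cong H_*(R^d,R^d\setminus\{0\})$ for every $p\in S$.

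Closed connected manifolds, where closed means compact without boundary, have both properties. A figure eight, a disc with two holes and a handlebody of genus two have neither. Our main result is the following.

**THEOREM 1.1.** *Under Condition H there is an integer $d$, $0\le d\le n-1$, with these properties.*

(a) *$X$ is homeomorphic to the interior of a compact topological manifold, and $X$ is a Poincaré space of dimension $d$.*

(b) *Every nonempty sublevel set of every function that is preinvex on $X$ with respect to $\eta$ is homotopy equivalent to $X$.*

(c) *For each $y\in X$, the set of unit vectors of the form $\eta(x,y)/|\eta(x,y)|$ has the integral homology of $S^{n-d-1}$.*

(d) *$d=0$ if and only if $\eta(x,y)=x-y$ on $X\times X$.*

For strict problems the duality also holds locally.

**THEOREM 1.2.** *Suppose that Condition H holds and that $f$ is strictly preinvex along $\eta$ and attains its minimum. Then the set of minimizers is a compact connected homology manifold of dimension $d$. If $d\le2$, it is a closed topological manifold.*

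The third theorem gives a converse, and a complete classification for $C^1$ kernels and for $n\le3$.

**THEOREM 1.3.** (a) *Let $S$ be a closed connected $C^\infty$ submanifold of $R^n$. Let $f$ be $C^\infty$ near $S$, with $\nabla f=0$ on $S$ and with Hessian positive definite on the normal spaces of $S$. Then Condition H holds, with a $C^\infty$ kernel, on a neighbourhood of $S$ diffeomorphic to its normal bundle. There $f$ is strictly preinvex along the kernel and $S$ is its set of minimizers.*

(b) *Under Condition H, if $d\le2$ or $d=n-1$, and in particular if $n\le4$, then $X$ is homotopy equivalent to a closed topological manifold.*

(c) *Under Condition H, if $\eta$ is $C^1$ or $n\le3$, then $X$ is homeomorphic to the normal bundle of a closed connected smooth $d$-dimensional submanifold of $R^n$.*

Thus a plane domain satisfying Condition H is convex or is a topological annulus. In $R^3$ it is convex, an open solid torus, or a thickened closed surface. Part (a) applies to every closed connected smooth $S$, with $f=\operatorname{dist}(\cdot,S)^2$. For smooth functions its nondegeneracy hypothesis is equivalent to the Polyak–Łojasiewicz inequality near the minimizers [14].

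Zălinescu [23] showed that several published examples of Condition C are incorrect, and Nishioka [13] has developed explicit constructions of invexity kernels. The closest topological results known to us are the following two. Thoma, Shen and He [17] proved that a $C^1$ invex function on $R^n$ which increases at infinity has connected sublevel sets. Boumal, Criscitiello and Rebjock [1] proved a product decomposition for smooth functions satisfying a global Polyak–Łojasiewicz inequality on a contractible complete manifold. Both works use derivatives of the objective. Here the duality comes from the two identities of Condition C, and nothing is differentiable. The conclusion resembles the soul theorem of Cheeger and Gromoll [3].

Two ideas are borrowed. The fixed point argument in Proposition 2.2 is the one used by Vlasov [18] for Chebyshev sets. Proposition 3.3 is a form of the known criterion for Poincaré duality in terms of Spivak's fibre [16, 6, 10]. The main new step is to identify that fibre with the set of directions of $\eta$ at a point. This is done in Propositions 2.3 and 3.2.

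## 2. INVEX SETS

In this section $X$ is open, connected and invex with respect to a continuous kernel $\eta$ satisfying Condition C. No compactness is assumed.

**DEFINITION 2.1.** For $x,y\in X$ put $T_xy=y+\eta(x,y)$, and let

$$Z(x)=\{y\in X\mid \eta(x,y)=0\},\qquad V(x)=\{y\in X\mid T_xy=x\},$$

$$\Sigma(x)=\{\eta(z,x)/|\eta(z,x)| \;\mid\; z\in X,\ \eta(z,x)\neq0\}.$$

In this notation Condition C reads

$$z\in[y,T_xy]\ \Longrightarrow\ T_yz=y\ \text{ and }\ T_xz=T_xy.\tag{2.1}$$

By continuity, $\{(x,y)\mid y\in V(x)\}$ is closed in $X\times X$.

**EXAMPLE 2.1.** On $R^2$ let $\eta(x,y)=h(x-y)$, where
$$h(s,t)=\big(\operatorname{sgn}(s)(|s|-|t|)_+,\ \operatorname{sgn}(t)(|t|-|s|)_+\big).$$
The map $h$ retracts the plane onto the two coordinate axes, and $h(w-\lambda h(w))=(1-\lambda)h(w)$ for $0\le\lambda\le1$. Hence Condition C holds. Here $\Sigma(x)$ consists of four points. So for a continuous kernel $V(x)$ need not be flat, and $\Sigma(x)$ need not be a homology sphere.

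**PROPOSITION 2.1.** (i) *The maps $y\mapsto y+\lambda\eta(x,y)$, $0\le\lambda\le1$, form a strong deformation retraction of $X$ onto $Z(x)$ that preserves each fibre of $T_x$. Also $Z(x)\cap V(x)=\{x\}$.*

(ii) *For all $x,y$ we have $[y,T_xy]\subseteq V(y)$. If $y\in V(x)$, then $x\in V(y)$ and $[x,y]\subseteq V(x)$.*

*Proof.* Taking $z=y$ in (2.1) gives $T_yy=y$, and taking $z=T_xy$ shows that $T_x$ is idempotent. Together with the second conclusion of (2.1), this proves (i).

The first conclusion of (2.1) says that $[y,T_xy]\subseteq V(y)$. If $y\in V(x)$, this segment is $[y,x]$, so $x\in V(y)$. Interchanging $x$ and $y$ gives $[x,y]\subseteq V(x)$. ∎

For $p\in X$ and a unit vector $v$ let
$$b(p,v)=\sup\{t\mid[p,p+tv]\subseteq X\}\in(0,\infty].$$
The function $b$ is lower semicontinuous. We call $\{p+tv\mid0\le t<b(p,v)\}$ the *ray* from $p$ in the direction $v$.

*Remark 2.1.* If $0<\varepsilon<\operatorname{dist}(p,R^n\setminus X)$, then
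$$t\mapsto t+\int_\varepsilon^{\max(t,\varepsilon)}\frac{ds}{\operatorname{dist}(p+sv,R^n\setminus X)}\qquad(1/\infty=0)$$
is an increasing homeomorphism of $[0,b(p,v))$ onto $[0,\infty)$. It is the identity on $[0,\varepsilon]$ and is continuous in $(p,v,t)$. Thus continuous families of rays can be reparametrized to have infinite length.

**PROPOSITION 2.2.** *Let $y\notin Z(x)$ and $p=T_xy$. Then $T_x$ equals $p$ on the whole ray from $p$ through $y$. Consequently*

$$V(x)=\{x\}\cup\{x+tv\mid v\in\Sigma(x),\ 0<t<b(x,v)\},\qquad \Sigma(x)=-\Sigma(x).\tag{2.2}$$

*Proof.* Let $v=(y-p)/|y-p|$, and let $J$ be the set of $t\in(0,b(p,v))$ with $T_x(p+tv)=p$. It is nonempty and relatively closed. By (2.1), if it contains $t$, it contains $(0,t]$. It therefore suffices to show that $J$ has no largest element.

Let $t\in J$ and $q=p+tv$, so that $q\notin Z(x)$. Choose a closed ball $B\subseteq X$ with centre $q$ and radius $s>0$. The map
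$$w\mapsto q+s\,\frac{q-T_xw}{|q-T_xw|}$$
is a continuous self-map of $B$, so it has a fixed point $w$. Then $q\in[w,T_xw]$, and (2.1) gives $T_xw=T_xq=p$. Hence $w=q+sv$ and $t+s\in J$.

We turn to (2.2). By Proposition 2.1(ii), $T_zx\in V(x)$ for every $z$, and $T_zx=z$ for $z\in V(x)$. So $\Sigma(x)$ is the set of directions from $x$ to the other points of $V(x)$. The first assertion now gives the formula for $V(x)$.

Finally, let $v\in\Sigma(x)$ and $z=x+tv\in V(x)$ with $t>0$. Since $x\in V(z)$, the formula for $V(z)$ shows that $y=x-sv\in V(z)$ for small $s>0$. Then $x\in[y,z]=[y,T_zy]\subseteq V(y)$. Therefore $y\in V(x)$ and $-v\in\Sigma(x)$. ∎

Let $E=\{(x,v)\mid x\in X,\ v\in\Sigma(x)\}$, and let $\pi:E\to X$ be the projection.

**PROPOSITION 2.3.** *Each $\Sigma(x)$ is a compact ENR, and $\pi$ is a Hurewicz fibration. In particular, all the sets $\Sigma(x)$ are homotopy equivalent.*

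*Proof.* Put $\rho(x)=\min\{1,\frac12\operatorname{dist}(x,R^n\setminus X)\}$. By (2.2), a unit vector $v$ lies in $\Sigma(x)$ if and only if $x+\rho(x)v\in V(x)$. Hence $E$ is closed in $X\times S^{n-1}$. Moreover,

$$\eta(x+\rho(x)v,\,x)=\rho(x)v\qquad\text{for }(x,v)\in E.\tag{2.3}$$

It follows that $z\mapsto x+\rho(x)\eta(z,x)/|\eta(z,x)|$ retracts the open set $\{z\mid\eta(z,x)\ne0\}$ onto $x+\rho(x)\Sigma(x)$. So $\Sigma(x)$ is a compact ENR.

Fix a point of $X$. By (2.3), the closedness of $E$ and the compactness of $S^{n-1}$, it has a neighbourhood $O$ such that
$$\tau(x,v,x')=\frac{\eta(x+\rho(x)v,\,x')}{|\eta(x+\rho(x)v,\,x')|}\in\Sigma(x')$$
is defined for all $x,x'\in O$ and $v\in\Sigma(x)$. This map is continuous, and $\tau(x,v,x)=v$.

A path $\gamma$ in $O$ starting at $x$ therefore has the lift $t\mapsto(\gamma(t),\tau(x,v,\gamma(t)))$ starting at $(x,v)$, and the lift depends continuously on $(\gamma,v)$. So $\pi$ is a fibration over $O$. A map that is locally a Hurewicz fibration over a paracompact Hausdorff base is a Hurewicz fibration [15, Section 2.7]. ∎

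## 3. POINCARÉ DUALITY

We now assume Condition H. Let $g$ be any preinvex function on $X$, and let $x$ belong to a sublevel set $A$ of $g$. Inequality (1.1) with $\lambda=1$ gives $g(T_xy)\le g(x)$ for all $y\in X$, so $Z(x)\subseteq A$. The deformation in Proposition 2.1(i) maps $A$ into itself, again by (1.1). Hence

$$Z(x)\text{ is a deformation retract of both }A\text{ and }X.\tag{3.1}$$

Fix a point $a$ of the sublevel set in Condition H. The set $K=Z(a)$ is closed in $X$ and lies in a compact subset of $X$, so it is compact. Put
$$U=X\setminus K,\qquad r(y)=|\eta(a,y)|,\qquad u(y)=-\eta(a,y)/r(y)\quad(y\in U).$$
The set $U$ is nonempty because $X$ is not compact. Choose $0<\varepsilon<\operatorname{dist}(K,R^n\setminus X)$, and let $W=\{r\le\varepsilon\}$ and $M=\{r=\varepsilon\}$.

**PROPOSITION 3.1.** *$W$ is a compact connected orientable topological $n$-manifold with boundary $M$, and $X$ is homeomorphic to its interior. The inclusions $W\to X$ and $M\to U$ are homotopy equivalences.*

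*Proof.* The set $W$ is closed in $X$ and lies within distance $\varepsilon$ of $K$, so it is compact.

Every $y\in U$ can be written $y=T_ay+r(y)u(y)$. By Proposition 2.2, $U$ is a disjoint union of rays with their initial points, which lie in $K$, removed. Along each ray $T_a$ and $u$ are constant, and $r$ is the distance from the initial point. The ray through $y$ meets $M$ only at
$$\sigma(y)=T_ay+\varepsilon u(y).$$
The map $y\mapsto(\sigma(y),r(y))$ has the continuous inverse $(m,t)\mapsto T_am+tu(m)$. Combined with Remark 2.1, it gives a homeomorphism $U\cong M\times(0,\infty)$ that carries $W\cap U$ to $M\times(0,\varepsilon]$.

Fix $m_0\in M$, and let $\Pi$ be the hyperplane through $m_0$ orthogonal to $u(m_0)$. For $m\in M$ near $m_0$, the line $m+R\,u(m)$ meets $\Pi$ in a single point $\psi(m)$, which depends continuously on $m$. This point is close to $m$, so it lies on the ray through $m$. Hence $\psi$ and $\sigma|_\Pi$ are mutually inverse near $m_0$, and $M$ is an $(n-1)$-manifold.

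Thus $W$ is a manifold with boundary $M$. It is orientable because it has codimension zero in $R^n$. The remaining assertions follow by moving points along the second factor of $M\times(0,\infty)$. ∎

The next proposition compares the directions of $\eta$ at a single point with the end of $X$. Let $F$ be the homotopy fibre of $U\to X$:
$$F=\{(y,\gamma)\mid y\in U,\ \gamma\text{ is a path in }X\text{ from }a\text{ to }y\}.$$

**PROPOSITION 3.2.** *$F$ is homotopy equivalent to $\Sigma(a)$.*

*Proof.* We first show that all the rays given by $E$ can be followed past $K$ in a continuous way. Let
$$\Omega=\{(x,v,t)\in E\times(0,\infty)\mid t<b(x,v),\ \ x+sv\notin K\text{ for }t\le s<b(x,v)\}.$$
A ray eventually leaves every compact subset of $X$. So the slice of $\Omega$ over each point of $E$ is a nonempty interval.

We claim that $\Omega$ is open. Suppose that points $(x_j,v_j,t_j)\notin\Omega$ converge to $(x,v,t)\in\Omega$. Since $b$ is lower semicontinuous, $t_j<b(x_j,v_j)$ for large $j$. Hence there are $s_j\in[t_j,b(x_j,v_j))$ with $z_j=x_j+s_jv_j\in K$. By (2.2), $z_j\in V(x_j)$.

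Passing to a subsequence, $z_j\to z=x+sv\in K$ with $s\ge t$. The graph of $V$ is closed, so $z\in V(x)$. By Proposition 2.1(ii), $[x,z]\subseteq X$, and therefore $s<b(x,v)$. This contradicts $(x,v,t)\in\Omega$ and proves the claim.

A partition of unity now gives a continuous function $\theta:E\to(0,\infty)$ whose graph lies in $\Omega$. Define
$$\alpha:E\to U,\quad\alpha(x,v)=x+\theta(x,v)v,\qquad\qquad \beta:U\to E,\quad\beta(y)=(y,u(y)).$$
The map $\beta$ takes values in $E$ because $-u(y)\in\Sigma(y)=-\Sigma(y)$.

Let $F'$ be the space of pairs $(e,\gamma)$, where $e\in E$ and $\gamma$ is a path in $X$ from $a$ to $\pi(e)$. Since $\pi$ is a fibration, the map $\iota:\Sigma(a)\to F'$ that sends $v$ to $(a,v)$ with the constant path is a homotopy equivalence. Writing $*$ for concatenation of paths, define
$$\hat\beta:F\to F',\qquad \hat\beta(y,\gamma)=(\beta(y),\gamma),$$
$$\hat\alpha:F'\to F,\qquad \hat\alpha((x,v),\gamma)=\big(\alpha(x,v),\ \gamma*[x,\alpha(x,v)]\big).$$

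With $\theta=\theta(y,u(y))$ we have
$$\hat\alpha\hat\beta(y,\gamma)=\big(y+\theta u(y),\ \gamma*[y,y+\theta u(y)]\big).$$
The added segment lies in $U$, by Proposition 2.2. Replacing $\theta$ by $s\theta$ and letting $s$ decrease from $1$ to $0$ shows that $\hat\alpha\hat\beta$ is homotopic to the identity.

For the other composite, let $v\in\Sigma(a)$ and $\theta=\theta(a,v)$. For $0<s\le1$ the point $a+s\theta v$ lies in $V(a)\setminus\{a\}$, so $u(a+s\theta v)=v$. Hence
$$\big((a+s\theta v,\,v),\ [a,a+s\theta v]\big),\qquad 0\le s\le1,$$
lies in $F'$. Up to reparametrization of paths, this is a homotopy from $\iota$ to $\hat\beta\hat\alpha\iota$. Since $\iota$ is a homotopy equivalence, $\hat\beta\hat\alpha$ is homotopic to the identity. Thus $F\simeq F'\simeq\Sigma(a)$. ∎

The following proposition is known in substance [16, 6, 10]. We prove it in the form needed. We use the fact that a compact ENR, and in particular a compact manifold, has the homotopy type of a finite complex [21].

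**PROPOSITION 3.3.** *Let $W$ be a compact connected orientable $n$-manifold with nonempty boundary $M$. Suppose that the homotopy fibre $F$ of $M\to W$ has the homotopy type of a finite complex. Then $F$ has the integral homology of $S^{k-1}$ for some $1\le k\le n$, and $W$ is a Poincaré space of dimension $n-k$.*

*Proof.* Replace $M\to W$ by a fibration and form the fibrewise cone. This presents $(W,M)$, up to homotopy, as a pair fibred over $W$ with fibre $(CF,F)$.

Fix a field $\mathbb F$, and let $\mathcal H^j=H^j(CF,F;\mathbb F)$. These are finite-dimensional local systems on $W$, and only finitely many of them are nonzero. For each local system $L$ of $\mathbb F$-vector spaces, the Serre spectral sequence and Lefschetz duality give

$$E_2^{i,j}=H^i(W;\mathcal H^j\otimes L)\ \Longrightarrow\ H^{i+j}(W,M;L)\cong H_{n-i-j}(W;L).\tag{3.2}$$

Let $\delta$ be the largest $i$ such that $H^i(W;L)\ne0$ for some $L$. Since $W$ is equivalent to a finite complex, $\delta$ is finite, and
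$$H_i(W;L)^*\cong H^i(W;L^*),\qquad H^i(W;L)^*\cong H_i(W;L^*).$$
So $\delta$ is also the largest $i$ such that $H_i(W;L)\neq0$ for some $L$. Consequently, as $L$ varies, the least degree in which $H^*(W,M;L)$ is nonzero is $n-\delta$, and the greatest is $n$.

In particular some $\mathcal H^j$ is nonzero. Let $j_0$ and $j_1$ be the least and the greatest such $j$.

By (3.2), $H^*(W,M;L)$ vanishes below degree $j_0$, and in degree $j_0$ it equals $H^0(W;\mathcal H^{j_0}\otimes L)$. This is nonzero for $L=(\mathcal H^{j_0})^*$. Hence $j_0=n-\delta$.

Similarly, $H^*(W,M;L)$ vanishes above degree $\delta+j_1$, and in that degree it equals $H^\delta(W;\mathcal H^{j_1}\otimes L)$. Choose $L_0$ with $H^\delta(W;L_0)\ne0$, and take $L=(\mathcal H^{j_1})^*\otimes L_0$. Then $\mathcal H^{j_1}\otimes L$ maps onto $L_0$. The functor $H^\delta(W;\cdot)$ is right exact, so the group in question is nonzero. Hence $\delta+j_1=n$, and $j_0=j_1$.

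Now let $G=\pi_1(W)$, $L=\mathbb F[G]$ and $s=\dim\mathcal H^{j_0}$. The local system $\mathcal H^{j_0}\otimes L$ is isomorphic to $L^s$. So (3.2) gives
$$H^\delta(W;L)^s\cong H_0(W;L)=\mathbb F,$$
and $s=1$.

Thus the reduced homology of $F$ has total dimension one over every field. Its integral homology is finitely generated, so it is that of a sphere $S^{k-1}$. We have $k\ge1$ because $F$ is nonempty, and $k=n-\delta\le n$.

Finally, put $\mathcal O=H^k(CF,F;\mathbb Z)$. For every local system $L$ of abelian groups the spectral sequence has a single row. Hence cup product with the Thom class $\omega\in H^k(W,M;\mathcal O)$ is an isomorphism
$$H^i(W;L)\cong H^{i+k}(W,M;\mathcal O\otimes L).$$
Its composite with Lefschetz duality is, up to sign, cap product with $\omega\cap[W,M]\in H_{n-k}(W;\mathcal O)$. This is the required duality. ∎

*Proof of Theorem 1.1.* By Propositions 3.1, 3.2 and 2.3, the homotopy fibre of $M\to W$ is equivalent to the compact ENR $\Sigma(a)$. Apply Proposition 3.3 and put $d=n-k$. This proves (a). Part (b) is (3.1), and (c) follows because all the sets $\Sigma(x)$ are homotopy equivalent.

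Suppose that $d=0$. Then $\Sigma(x)$ has the homology of $S^{n-1}$. By Alexander duality no proper compact ENR in $S^{n-1}$ has this homology, so $\Sigma(x)=S^{n-1}$. By (2.2), $V(x)$ is a neighbourhood of $x$. Therefore $x$ is isolated in $Z(x)$, which is connected. It follows that $Z(x)=\{x\}$, that is, $\eta(x,y)=x-y$. Conversely, for this kernel $X$ is convex and $d=0$. ∎

The theorem applies to constrained minimization as follows.

**COROLLARY 3.1.** *Let $X$ be open, connected and invex with respect to a continuous kernel satisfying Condition C. Let $f,g_1,\dots,g_m$ be preinvex with respect to this kernel. Suppose that the problem of minimizing $f$ subject to $g_i\le0$, $1\le i\le m$, has a nonempty compact solution set $S$. Then $S$, the feasible set and $X$ are homotopy equivalent Poincaré spaces, of some dimension $d<n$. In particular,*
$$\dim H_i(S;\mathbb Z/2)=\dim H_{d-i}(S;\mathbb Z/2)\quad\text{for all } i.$$

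*Proof.* Let $f^*$ be the optimal value. A maximum of finitely many preinvex functions is preinvex. The set $S$ is the zero sublevel set of $\max(f-f^*,g_1,\dots,g_m)$, and the feasible set is that of $\max(g_1,\dots,g_m)$. Now apply Theorem 1.1. ∎

*Remark 3.1.* By [11, Theorem 2.1], the corollary covers differentiable functions that are invex with respect to the kernel. If $X$ is disconnected but the rest of Condition H holds, Theorem 1.1 applies to each component. Indeed, each component is invex, and it meets the sublevel set because $T_ay$ lies in the component of $y$.

## 4. SOLUTION SETS

The sets $Z(x)$ need not be manifolds, as Example 4.1 will show. However, each has the local homology of a manifold at its own base point.

**PROPOSITION 4.1.** *Under Condition H, for every $x\in X$ the group $H_i(Z(x),Z(x)\setminus\{x\})$ is $\mathbb Z$ for $i=d$ and is zero otherwise.*

*Proof.* By Proposition 2.1(i), the pair $(X,X\setminus V(x))$ deformation retracts onto $(Z(x),Z(x)\setminus\{x\})$. The set $V(x)$ is closed in the oriented manifold $X$. Alexander duality [15, Section 6.9] therefore gives
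$$H_i(X,X\setminus V(x))\cong\check H_c^{\,n-i}(V(x)).$$
By (2.2) and Remark 2.1, $V(x)$ is an open cone on the compact ENR $\Sigma(x)$. Hence the last group is $\tilde H^{n-i-1}(\Sigma(x))$. Theorem 1.1(c) completes the proof. ∎

*Proof of Theorem 1.2.* Let $S$ be the set of minimizers, and let $x\in S$. By (3.1), $Z(x)\subseteq S$. If $y\in S$ and $\eta(x,y)\ne0$, strictness gives $f(y+\frac12\eta(x,y))<\min f$, which is impossible. Hence $S=Z(x)$ for every $x\in S$.

Thus $S$ is a retract of $X$, and so it is a connected ENR that is closed in $X$. It is compact by Condition H. Proposition 4.1 applies at each of its points, so it is a homology manifold of dimension $d$. Such a space is a topological manifold when $d\le2$ [2, Section V.16]. ∎

*Proof of Theorem 1.3(a).* We may assume that $f=0$ on $S$. Let $N_p$ be the normal space at $p\in S$, and let $P_p$ be the orthogonal projection onto it. Choose a tube around $S$, with projection $q$, so thin that $f$ has positive definite Hessian along each normal disc.

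For $p+v$ in the tube, with $v\in N_p$, Taylor's formula gives $f(p+v)=v^tQ(p,v)v$, where
$$Q(p,v)=\int_0^1(1-t)\,P_p\nabla^2f(p+tv)\big|_{N_p}\,dt$$
is positive definite on $N_p$. Put $w(p+v)=Q(p,v)^{1/2}v\in N_p$, so that $f=|w|^2$.

The map $y\mapsto(q(y),w(y))$ into the normal bundle identifies $S$ with the zero section and has invertible derivative along $S$. After shrinking the tube, it is a diffeomorphism onto a neighbourhood of the zero section. Let $\Phi$ be its inverse. For small $c>0$ put
$$X=\Phi(\{(p,w)\mid |w|^2<c\}).$$
This is the part of the tube where $f<c$, so each fibre of $q|_X$ is convex. Define
$$T_xy=\Phi\big(q(y),\,P_{q(y)}w(x)\big),\qquad\eta(x,y)=T_xy-y.$$

The point $T_xy$ lies in the fibre through $y$ and depends on $y$ only through $q(y)$. It equals $x$ when $q(x)=q(y)$. Hence $X$ is invex and (2.1) holds. Also
$$f(T_xy)=|P_{q(y)}w(x)|^2\le f(x).$$
Since $f$ is strictly convex on each fibre, it is strictly preinvex along $\eta$. Its zero set is the compact set $S$, so Condition H holds. ∎

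*Proof of Theorem 1.3(b).* Every Poincaré space of dimension at most two is homotopy equivalent to a closed manifold [19, 5, 4]. It remains to treat $d=n-1\ge1$. In this case $F$ has two components, each acyclic.

Duality gives $H^{n-1}(W;\mathbb Z/2)\ne0$, so $R^n\setminus W$ is disconnected by Alexander duality. Each of its components meets $X\setminus W\cong M\times(\varepsilon,\infty)$. Hence $M$ is disconnected. Its components correspond to the orbits of $\pi_1(W)$ on the components of $F$. So $M$ has exactly two components $M_\pm$, and the homotopy fibre $F_\pm$ of $M_\pm\to W$ is one component of $F$.

We now use a theorem of Quinn and Gottlieb [6], in the form of [10, Corollary F]: in a fibration of connected finitely dominated spaces whose total space satisfies Poincaré duality, the fibre does so too. Thus $F_\pm$ is a Poincaré space. Being acyclic, it has dimension zero, and it is therefore contractible [19]. It follows that

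$$M_\pm\to W\ \text{ are homotopy equivalences}.\tag{4.1}$$

Since $X\simeq W$, this proves (b). ∎

*Proof of Theorem 1.3(c).* Suppose first that $\eta$ is $C^1$, and write $T=T_a$. For $p\in K$ the derivative $DT(p)$ is a projection, and its rank is constant because $K$ is connected. The identity $DT(y)=DT(Ty)DT(y)$ shows that the rank of $DT$ never exceeds this constant. So the rank is constant near $K$.

By the rank theorem, $K$ is a closed $C^1$ submanifold and $T$ is a submersion onto $K$ near $K$. Since $K\simeq X$, its dimension is $d$. The spaces $N_p=\ker DT(p)$ form a vector bundle $N$ isomorphic to the normal bundle of $K$.

The fibre $T^{-1}(p)$ is star-shaped about $p$, so it lies in $p+N_p$. Near $p$ it is a manifold of dimension $n-d=\dim N_p$, so it contains a neighbourhood of $p$ in $p+N_p$. By Proposition 2.2, it is the union of all the rays from $p$ with directions in $N_p$. The map $y\mapsto(Ty,y-Ty)$, followed by the reparametrization of Remark 2.1, is therefore a homeomorphism of $X$ onto $N$. Finally, $K$ is $C^1$ isotopic to a smooth submanifold [9], and this does not change its normal bundle.

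Now suppose that $n\le3$. We go through the possible values of $d$.

- If $d=0$, then $X$ is convex and so is homeomorphic to $R^n$.
- If $n=2$ and $d=1$, then $W$ is a compact orientable surface homotopy equivalent to a circle. Hence it is an annulus.
- If $n=3$ and $d=1$, then $W$ is a compact orientable 3-manifold homotopy equivalent to a circle. Hence it is a solid torus.
- If $n=3$ and $d=2$, then (4.1) makes $W$ an $h$-cobordism between closed orientable surfaces. Hence $W\cong M_+\times[0,1]$.

The last two cases use standard results on 3-manifolds [8, Chapters 5 and 10], together with the Poincaré conjecture [12]. In every case the interior of $W$ is homeomorphic to a normal bundle of the stated kind. ∎

We end with three examples. The first shows that the argument for $C^1$ kernels does not extend to continuous ones. The other two show that compactness and continuity cannot be dropped from Condition H.

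**EXAMPLE 4.1.** Let $X=\{y\in R^2\mid0<|y|<2\}$ and $f(y)=(|y|-1)^2$. For $x,y\in X$ put $\mu=\big|x/|x|-y/|y|\big|\in[0,2]$. Let $I$ be the closed interval with end points $|x|$ and $1+(1-\mu)(|x|-1)$. Define $T_xy=t\,y/|y|$, where $t$ is the point of $I$ nearest to $|y|$.

The interval $I$ does not change when $y$ moves radially, and it reduces to $\{|x|\}$ when $\mu=0$. Hence (2.1) holds. The function $f$ is convex on each radius, and $f(T_xy)\le f(x)$. So Condition H holds. For $|x|\neq1$, the set $Z(x)$ is an annulus pinched at $x$, which is not a manifold.

**EXAMPLE 4.2.** Let $B$ be any connected open subset of $R^{n-1}$, and let
$$X=B\times R,\qquad \eta(x,y)=(0,x_n-y_n),\qquad f(x)=x_n^2.$$
Every requirement of Condition H holds except compactness. Both $X$ and the solution set $B\times\{0\}$ have the homotopy type of $B$, which need not satisfy Poincaré duality.

**EXAMPLE 4.3.** Let $S\subseteq R^n$ be any nonempty closed set, and let $f=\operatorname{dist}(\cdot,S)$. We construct a kernel on $R^n$, in general discontinuous, that satisfies Condition C and makes $f$ preinvex.

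For each $y$ choose a nearest point $p(y)\in S$, and write $z\preceq y$ if $z\in[p(y),y]$. If $z\preceq y$ and $z\ne y$, then $p(y)$ is the only point of $S$ nearest to $z$. So $z\preceq y$ implies $p(z)=p(y)$ and $f(z)=|z-p(y)|$. Thus $\preceq$ is a partial order, each segment $[p(y),y]$ is a chain, and $f$ is affine on it.

Put $T_xy=x$ if $x$ and $y$ are comparable. Otherwise let $T_xy$ be the point of $[p(y),y]$ at distance $\min\{f(x),f(y)\}$ from $p(y)$. In both cases $[y,T_xy]$ lies in one of these chains and $f(T_xy)\le f(x)$. This gives (1.1) and the first conclusion of (2.1).

The second conclusion of (2.1) is clear if $x$ and $y$ are comparable, or if $f(y)\le f(x)$. In the remaining case, let $z\in[y,T_xy]$, so that $z\preceq y$ and $f(z)\ge f(x)$. If $z$ were comparable with $x$, we would have $x\preceq z\preceq y$, contrary to assumption. Hence $T_xz=T_xy$.

So every nonempty closed set, for instance a figure eight or a Cantor set, is the solution set of a preinvex problem with a kernel satisfying Condition C.

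*Remark 4.1.* For merely continuous kernels with $n\ge5$ we do not obtain a complete classification. Theorem 1.1 shows that only Poincaré spaces occur, and Theorem 1.3(a) shows that all closed connected smooth submanifolds do. We do not know whether Condition H can hold on a set that is not homotopy equivalent to a closed smooth manifold.
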